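\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Path Guessing Game with an Information Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Pendergrass's Path Guessing Game, a Guesser wagers on each step of an opponent's walk through a directed graph. We ask when the game is fair if news of each step reaches her $d$ rounds late. The graph is finite and strongly connected, and fair means that the opponent can almost surely prevent exponential growth of her fortune. For $d=0$ this holds exactly when no node has out-degree one. We prove that for every $d\ge1$ fairness is undecidable, even on aperiodic graphs of bounded out-degree. The same construction shows that the threshold problem for the bomber--battleship game with a two-move lag is undecidable on finite directed graphs. For the Lying Oracle Game, fairness is decidable when $d\le1$ and undecidable for each $d\ge2^{27}$. When the Oracle may lie once in any $n$ tosses and $1\le d<n$, we determine exactly when the lag has the same effect on the growth rate as replacing $n$ by $n-d$.
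\end{abstract}

\section{Introduction}

This paper concerns the Path Guessing Game of Pendergrass \cite{P}, with one change: the Guesser learns of the Chooser's moves only after a delay. Without delay, the game on a strongly connected aperiodic graph is solved by an eigenvector, and it is fair if and only if every out-degree is at least two \cite[Theorem 10]{P}. What replaces this criterion when her information is a round out of date?

Her expected fortune does not register the delay. She can play the maximum risk strategy of \cite{P} by drawing a path in advance from the Chooser's optimal chain and staking everything on each of its steps. Either she is right so far, or she has nothing left to bet. It is the safer strategies of \cite{P} that need news. We therefore measure success by the almost sure growth of her fortune.

Our main result is that no effective criterion replaces the out-degree condition: for every positive lag, fairness is undecidable (Theorem \ref{main}). To keep the game fair, the Chooser must correlate each move with the one before. A suitable graph makes him store a vector in his probabilities and multiply it by prescribed matrices as he walks.

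Games with a lag go back to Scarf and Shapley \cite{SS} and to the bomber--battleship game, solved on the integer line with a two-move lag by Isaacs, Dubins and Karlin \cite{I,D,K}. Ferguson \cite{Fe} extended that solution to a class of graphs. Theorem \ref{bomber} shows that on general finite directed graphs one cannot decide whether the bomber can exceed a given hit probability. In contrast, whether a player under a fixed delay can win a finite safety game with certainty is decidable; see \cite{FKWZ}, which also studies randomized play.

Our encoding of Post's problem by a squared matrix coefficient, and of matrices by small perturbations of probabilities, follows the theory of probabilistic automata \cite{T,BC}. There the state stays hidden forever and the transition probabilities are part of the input. The new step is to make an adversary carry out the computation, although he chooses his own probabilities and only his latest move is hidden.

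The last section treats the Lying Oracle Game. We prove undecidability for each lag $d\ge2^{27}$ and decidability for $d\le1$, and leave the lags in between open. We also return to the game with one lie in any $n$ tosses \cite[Example 1]{P}, where the effect of a lag $d<n$ changes at Shearer's threshold for the local lemma.

\subsection{Description of the Game}

Let $\mathcal G$ be a finite strongly connected digraph. Write $n_i$ for the out-degree of node $i$, and $o_i=\max(n_i,2)$. Play starts at a known node $X_0$ with fortune $F_0=1$. In round $t$ the Guesser announces the fraction $w_t\in[0,1]$ of her fortune that she wagers, and makes a secret guess $G_t$. The Chooser then moves along an edge to $X_t$. The payoff rule of \cite{P} reads
\[
F_t=F_{t-1}\bigl(1+w_t\gamma_t(G_t)\bigr),\qquad
\gamma_t(j)=o_{X_{t-1}}\one\{X_t=j\}-1 .
\]
In the \emph{Lying Oracle Game} the Chooser is called the Oracle. Each node has one or two outgoing edges, with distinct labels from $+1$ (truth) and $-1$ (lie). The guess is a label $c$, and $\gamma_t(c)=c\,a_t$, where $a_t$ is the label of the $t$th move.

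Let $\F_t$ be generated by the first $t$ moves, and be trivial for $t\le0$. In the game with \emph{lag $d$}, the pair $(w_t,G_t)$ may depend only on $\F_{t-d-1}$ and on the Guesser's private randomization. In particular she does not know her last $d$ payoffs. The Chooser sees all past play and the current wager. The original game is the case $d=0$.

The game is \emph{fair} if the Chooser has a strategy giving $\limsup t^{-1}\log F_t\le0$ almost surely against every strategy of the Guesser. It is \emph{favorable} if, for some $\eta>0$, the Guesser has a strategy giving $\liminf t^{-1}\log F_t\ge\eta$ almost surely against every strategy of the Chooser.

We call $j$ a \emph{child} of $i$ if $i\to j$. Each random path starts at some fixed node, and we condition only on histories of positive probability.

\section{Balanced Play}

Call an infinite random path \emph{balanced} if
\begin{equation}\label{bal}
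E[\gamma_t(c)\mid\F_{t-d-1}]\le0\qquad\text{for all guesses $c$ and all $t\ge d+1$.}
\end{equation}
A random path of length $T$ is \emph{$T$-balanced} if \eqref{bal} holds for $t\le T$. These conditions are weak linear inequalities in the probabilities of finite paths. A balanced path stays balanced if we condition on an initial segment and delete it.

\begin{theorem}[Fair or favorable]\label{dich}
In either game, on a finite strongly connected graph and with any lag, the game is fair if a balanced path exists, and favorable otherwise.
\end{theorem}

\begin{proof}
Given a balanced path, the Chooser walks to its starting node and follows it, ignoring the Guesser. Condition on her randomization. Then $Z_t=w_t\gamma_t(G_t)$ is bounded and $\F_t$-measurable, and $E[Z_t\mid\F_{t-d-1}]\le0$ for all large $t$. Along each residue class modulo $d+1$, the sums of these $Z_t$ form a supermartingale with bounded increments. Since $\log F_t\le Z_1+\dots+Z_t$, the strong law for martingales gives fairness.

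Suppose there is no balanced path. By compactness there is $T>d$ such that no $T$-balanced path starts at any node. For each node $i$ consider the following finite game. The minimizer picks a path $\omega$ of length $T$ from $i$. The maximizer picks a triple $(t,c,h)$, where $d<t\le T$, $c$ is a guess, and $h$ is a path of length $t-d-1$ from $i$. The payoff is $\gamma_t(c)$ if $\omega$ begins with $h$, and zero otherwise. This game has positive value. So there are $\delta>0$ and, for each $i$, a probability distribution $\beta$ on triples such that
\begin{equation}\label{cert}
\sum_{t,c}\beta(t,c,\omega_{\le t-d-1})\,\gamma_t(c)\ge\delta\qquad\text{for every }\omega .
\end{equation}

The Guesser divides time into stretches of $T$ rounds. She abstains in the first $d$ rounds of a stretch, and after that she knows its starting node. In its $t$th round, having seen $h$, she wagers $\varepsilon\sum_c\beta(t,c,h)$ and draws a fresh guess with probabilities proportional to $\beta(t,c,h)$.

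Let $\Delta=\max o_i$ and $\varepsilon\le1/2$, and recall that $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. Given the past and the Chooser's current move, the expected increment of $\log F$ is at least $\varepsilon\sum_c\beta(t,c,h)\gamma_t(c)-\varepsilon^2\Delta^2$. Over a stretch these expectations total at least $\varepsilon\delta-T\varepsilon^2\Delta^2$, which is positive for small $\varepsilon$. The actual increments differ from them by bounded martingale differences. Hence the game is favorable.
\end{proof}

When $d=0$, a balanced path must avoid nodes of out-degree one and choose uniformly at all others. By strong connectivity, one exists exactly when all out-degrees are at least two. Thus our notion of fairness agrees with that of \cite[Theorem 10]{P}.

\section{The Game on Graphs with Capacities}

Suppose each node $j$ of a digraph has a \emph{capacity} $\theta_j\in(0,1]$. Call an infinite random path \emph{evasive} if
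\begin{equation}\label{ev}
\Pr(X_{t+2}=j\mid X_0,\dots,X_t)\le\theta_j\qquad\text{for all $j$ and all $t\ge0$.}
\end{equation}
In this section we encode Post's correspondence problem in condition \eqref{ev}. An instance is a finite list of pairs $(u_i,v_i)$ of binary words. A solution is a nonempty sequence of indices with $u_{i_1}\cdots u_{i_m}=v_{i_1}\cdots v_{i_m}$. No algorithm decides whether a solution exists \cite{Post}.

We first pass to matrices. A \emph{program} is a finite digraph with the following properties.
\begin{itemize}
\item Every node is reachable from a root $R$. The root has no parent and one child, and this child has no other parent.
\item Every node has at most two children, and two distinct children of a node have no common child. Exactly one node, the \emph{test}, is childless.
\item One node, the \emph{hub}, lies on every cycle.
\item Each node $s$ carries a $17\times17$ zero-one matrix $A_s$ whose row and column sums lie between $1$ and $4$.
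\end{itemize}
The \emph{vector} of a path $R,s_1,\dots,s_m$ is $x=16^{-m}A_{s_m}\cdots A_{s_1}\one$. It lies in $[0,1]^{17}$.

\begin{lemma}[Programs]\label{prog}
There is $f\in\{0,\pm1\}^{17}$, with five nonzero entries, for which the following holds. From an instance of Post's problem one can construct a program such that the instance has a solution if and only if some path from $R$ to the test has $f\cdot x<0$.
\end{lemma}

\begin{proof}
Define linear maps $U_0(p,q)=(p+q,q)$ and $U_1(p,q)=(p,p+q)$. For a binary word $u$, let $\xi(u)$ be the result of applying the maps named by its letters, in order, to $(1,1)$. The entries of $\xi(u)$ are positive and coprime. They are equal only for the empty word, and otherwise the larger one reveals the last letter. Hence the integer $\det(\xi(u),\xi(v))$ vanishes exactly when $u=v$. Expanding the square gives an $f$ with
\[
f\cdot(\xi\otimes\xi'\otimes\xi\otimes\xi',\,1)=\det(\xi,\xi')^2-1 .
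\]
Take $\xi=\xi(u)$ and $\xi'=\xi(v)$. Appending a letter $c$ to $u$ multiplies this $17$-vector by $(U_c\otimes I\otimes U_c\otimes I)\oplus1$. Appending it to $v$ multiplies the vector by $(I\otimes U_c\otimes I\otimes U_c)\oplus1$.

Join $R$ to the hub, and grow from the hub a binary tree with one leaf for each pair $(u_i,v_i)$. From that leaf run a chain carrying the matrices for the letters of $u_i$ and then those of $v_i$. All chains lead to one further node, whose children are the hub and the test. Finally subdivide every edge twice. Every node not assigned a letter carries the identity. Paths from $R$ to the test correspond to nonempty sequences of indices, and $f\cdot x<0$ exactly for the solutions.
\end{proof}

We now enlarge the program to a graph $\mathcal H$. For each program node $s$, add a node $z_s$ and $34$ \emph{registers} $(s,i,\sigma)$, where $1\le i\le17$ and $\sigma=\pm1$. For each register $e$, add nodes $b_e$ and $z_e$. The nodes $z_s$ and $z_e$ are \emph{return nodes}. The edges are as follows.
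\begin{itemize}
\item A program node $s$ leads to its program children, to $z_s$, and to its registers. The test is an exception in that, among its registers, it leads only to the five $(s,i,f_i)$ with $f_i\ne0$.
\item A register $e=(s,k,\sigma)$ leads to $b_e$. It also leads to $(s',i,-\sigma)$ whenever $s'$ is a program child of $s$ and $(A_{s'})_{ik}=1$. Let $m_e\le8$ be the number of its register children.
\item The only child of $b_e$ is $z_e$, and the only child of a return node is $R$.
\end{itemize}

For a program node $s$ and $x\in[0,1]^{17}$, define weights $\pi_{s,x}$ on the children of $s$. Each program child has weight $1/4$, each child $(s,i,\sigma)$ has weight $(2+\sigma x_i)/256$, and $z_s$ has weight
\[
\varphi_s=1-\tfrac14\#\{\text{program children of }s\}-\tfrac1{128}\#\{\text{register children of }s\}\ \ge\ \tfrac{15}{64}.
\]
The total weight is
\begin{equation}\label{total}
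\sum_j\pi_{s,x}(j)=
\begin{cases}1+f\cdot x/256&\text{if $s$ is the test,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}

Put $\theta_R=1$, and $\theta_j=\pi_{R,\one}(j)$ for the children $j$ of $R$. For all remaining nodes put
\[
\theta_s=\frac1{16},\quad \theta_{z_s}=\frac{\varphi_s}4,\quad
\theta_{(s,i,\sigma)}=\frac{16+\rho_{s,i}}{8192},\quad
\theta_{z_e}=1-\frac{m_e}{64},\quad \theta_{b_e}=\frac{\theta_{z_e}}{64},
\]
where $\rho_{s,i}$ is the $i$th row sum of $A_s$. A move from a register $e$ is \emph{standard} if it goes to each register child with probability $1/64$, and to $b_e$ with the remaining probability $\theta_{z_e}$.

\begin{lemma}[Registers]\label{reg}
In an evasive path on $\mathcal H$, every move from a register is standard, whatever the history.
\end{lemma}

\begin{proof}
Let $\kappa$ be the supremum, over histories and registers $e$, of the conditional probability $p$ of moving next to $e$. By \eqref{ev}, $p$ is at most the total capacity of the children of $e$. Thus
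\[
\kappa\le\tfrac1{64}+8\cdot\tfrac{20}{8192}<\tfrac7{64}.
\]
From $e$ the path goes to $b_e$ with probability at least $1-m_e\kappa>0$, so the capacity of $b_e$ gives
\[
p\le\frac{1-m_e/64}{64(1-m_e\kappa)} .
\]
If $\kappa>1/64$, the right side increases with $m_e$, and $m_e\le8$ yields $\kappa(1-8\kappa)\le7/512$. This says $(\kappa-1/64)(\kappa-7/64)\ge0$, a contradiction. So each register child of $e$ has probability at most $1/64$. The capacity of $z_e$ limits the probability of $b_e$ to $1-m_e/64$. These bounds add up to one, so all of them are attained.
\end{proof}

The next lemma shows how the vector passes from one program node to the next.

\begin{lemma}[Propagation]\label{prop}
Suppose that, after a history ending at a program node $s$, the next move has distribution $\pi_{s,x}$, and that moves from registers are standard. Let $s'$ be a program child of $s$, let $x'=A_{s'}x/16$, and let $p$ be the distribution of the ensuing move from $s'$. For a child $j$ of $s'$, condition \eqref{ev} holds at this history if and only if $p(j)\le\pi_{s',x'}(j)$. For a register of $s'$ that is not a child of $s'$, it holds automatically.
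\end{lemma}

\begin{proof}
If $j$ is a program child of $s'$ or is $z_{s'}$, the only two-step route from $s$ to $j$ passes through $s'$. It has probability $p(j)/4$, and $\theta_j=\pi_{s',x'}(j)/4$.

If $j=(s',i,\sigma)$, the routes through the registers of $s$ have total probability
\[
\frac1{64}\sum_k(A_{s'})_{ik}\frac{2-\sigma x_k}{256}
=\frac{\rho_{s',i}-8\sigma x'_i}{8192}
=\theta_j-\frac14\cdot\frac{2+\sigma x'_i}{256}.
\]
The only other possible route passes through $s'$ and has probability $p(j)/4$. Both claims follow.
\end{proof}

From now on $Q=2^{13}=8192$.

\begin{theorem}[Evasive paths]\label{core}
The graph $\mathcal H$ has an evasive path if and only if the instance of Post's problem has no solution. In that case it has one starting at $z_R$. Moreover, $\mathcal H$ is strongly connected, and:
\begin{enumerate}
\item[(a)] all capacities are multiples of $1/Q$, and each node has at most $37$ children, of total capacity at most one;
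\item[(b)] each parent of $R$ has no other child, and $R$ lies on cycles of lengths $2$ and $3$;
\item[(c)] there is a set of $36$ nodes meeting every cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose an evasive path exists. It cannot stay among the program nodes almost surely, since two such steps lead to at most four nodes, each of capacity $1/16$. By Lemma \ref{reg} it therefore reaches a return node with positive probability. Next it visits $R$. The capacities of the children of $R$ add up to one, so \eqref{ev} at the return node forces the distribution $\pi_{R,\one}$ at $R$.

Now follow any program path from $R$. By Lemmas \ref{reg} and \ref{prop}, equation \eqref{total} and induction, each step has probability $1/4$, and the distribution used at each non-test node $s$ is $\pi_{s,x}$, where $x$ is the vector of the path so far. At the test the distribution is bounded above by $\pi_{s,x}$, so $f\cdot x\ge0$ by \eqref{total}. By Lemma \ref{prog} there is no solution.

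Conversely, suppose there is no solution. Start at $z_R$, and make standard moves from registers. At a program node $s$ use $\pi_{s,x}$, where $x$ is the vector of the path since the last visit to $R$. At the test, reduce the weight of $z_s$ by $f\cdot x/256\in[0,5/256]$. We check \eqref{ev} at each kind of node, noting that it is vacuous for $j=R$.
\begin{itemize}
\item At a return node it holds by the choice of capacities for the children of $R$. At $b_e$ the only destination is $R$.
\item At a register $e$ it holds with equality for $z_e$, and for $b_{e'}$ when $e'$ is a register child of $e$. A register is reached in two steps with probability at most $8/64^2=16/8192$, which is below its capacity.
\item At a program node it holds for each $b_e$, since $e$ has probability at most $3/256<1/64$. Lemma \ref{prop} covers the other destinations.
\end{itemize}

Every node leads to $R$ and is reachable from $R$. (The registers of the test are children of the registers of its parent.) The children of a program node other than $R$ have total capacity at most $2/16+1/4+34\cdot20/8192<1$, and the rest of (a) is immediate. The cycles in (b) are $R,z_R,R$ and $R,s,z_s,R$, where $s$ is the program child of $R$. A cycle avoiding $R$ consists entirely of program nodes or entirely of registers, so it projects to a closed walk of the program. Thus $R$, the hub and the hub's registers give (c).
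\end{proof}

\section{The Game on Strongly Connected Graphs}

It remains to adjust the lag and to express capacities through out-degrees.

\begin{theorem}[Fairness is undecidable]\label{main}
Fix $d\ge1$. No algorithm decides whether the Path Guessing Game with lag $d$ on a given graph is fair. This holds even for strongly connected aperiodic graphs in which every out-degree is $1$ or $Q$.
\end{theorem}

\begin{proof}
We modify $\mathcal H$ in three steps.

\emph{Stretching.} If $d=1$, do nothing. If $d\ge2$, replace each node $j\ne R$ by a directed path of $d$ nodes, and $R$ by a path of $d-1$ nodes. The first node of the path keeps the name, capacity and incoming edges of the original. The others have capacity one, and the last receives the outgoing edges.

A walk $X$ in $\mathcal H$ becomes a walk $Y$ that enters $X_s$ at some time $T_s$. Each gap $T_s-T_{s-1}$ is at most $d$, and two consecutive gaps total at least $d+1$. Hence
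\[
T_{s-2}\le T_s-d-1<T_{s-1}.
\]
At times in $[T_{s-2},T_{s-1})$ the history of $Y$ reveals exactly $X_0,\dots,X_{s-2}$. By (b), these nodes determine whether $X_{s-1}=R$, and so they determine $T_s$. The new nodes impose no constraint. Therefore $X$ is evasive if and only if $\Pr(Y_{t+d+1}=j\mid Y_0,\dots,Y_t)\le\theta_j$ for all $t$ and $j$.

\emph{Splitting.} Replace each node $j$ by $Q\theta_j$ copies, and join every copy of $i$ to every copy of $j$ whenever $i\to j$. Call the result $\mathcal E$. By (a), its out-degrees are at most $Q$. We can lift a path to $\mathcal E$ by choosing copies uniformly and independently, and project a path by forgetting the copies. It follows that $\mathcal H$ has an evasive path if and only if $\mathcal E$ has a random path with
\begin{equation}\label{unif}
\Pr(Y_{t+d+1}=j\mid Y_0,\dots,Y_t)\le1/Q\qquad\text{for all $t$ and $j$.}
\end{equation}

\emph{Fixing the odds.} Add nodes $D_1,\dots,D_Q$. Each has a single edge into a common path of $d$ new nodes, which leads to one copy of $R$. Give each node of $\mathcal E$ edges to enough of the $D_i$ to make its out-degree $Q$, and discard the unused $D_i$. The resulting graph $\mathcal G$ is strongly connected. It is aperiodic, since by (b) it has closed walks of lengths $2$ and $3$ if $d=1$, and $2d-1$ and $3d-1$ if $d\ge2$.

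A balanced path in $\mathcal G$ never visits any $D_i$, because $d+1$ rounds later a known guess would have $\gamma=1$ surely. After an initial segment is deleted, it therefore lies in $\mathcal E$. There every $o_i$ equals $Q$, so \eqref{bal} is the same as \eqref{unif}. By Theorems \ref{dich} and \ref{core}, the game on $\mathcal G$ is fair exactly when the instance of Post's problem has no solution.
\end{proof}

One consequence is that, for fixed $d\ge1$, no positive computable function of the number of nodes $N$ bounds the growth rates of favorable games from below. Indeed, if a $T$-balanced path exists, the Chooser can repeat it, walking back to its start each time. The first part of the proof of Theorem \ref{dich} then limits the growth rate to $(N+d)(\log\Delta)/T$. A computable lower bound would reduce fairness to the existence of a $T$-balanced path for a computable $T$, and linear programming decides that.

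The graph $\mathcal E$ also settles a question with no wagering in it. In the \emph{bomber--battleship game with a $k$-move lag}, a ship walks on a graph from a given node. A bomber watches, and may at one time $t$ of her choice drop a bomb on a node $j$. She scores a hit if the ship is at $j$ at time $t+k$. The ship does not see the bomb until it lands.

\begin{theorem}[The bomber and the battleship]\label{bomber}
Fix $k\ge2$. No algorithm decides, for a finite strongly connected digraph and a starting node, whether the ship can hold the probability of a hit to at most $2^{-13}$ in the game with a $k$-move lag.
\end{theorem}

\begin{proof}
Take $\mathcal E$ with $d=k-1$, and start at a copy of $R$. If the instance has no solution, a path satisfying \eqref{unif} starts there, and it holds the bomber to $1/Q$.

Otherwise no path satisfies \eqref{unif}. The minimax argument for \eqref{cert} then applies on $\mathcal E$ with $\gamma_t(j)=Q\one\{Y_t=j\}-1$. In each stretch of $T$ rounds, until she has fired, the bomber draws $(t,j,h)$ from $\beta$. If the stretch begins with $h$, she fires at $j$ as soon as $h$ is complete. Against any fixed path, \eqref{cert} gives $Q\Pr(\text{hit})\ge\Pr(\text{fire})+\delta$ in each such stretch. Hence $\Pr(\text{fire})\ge\delta/Q$, so she fires eventually almost surely. Also $Q\Pr(\text{hit})\ge(1+\delta)\Pr(\text{fire})$, so her overall probability of a hit is at least $(1+\delta)/Q$.
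\end{proof}

\section{The Lying Oracle Game}

Under a lag, guessing the next label is no longer the same as guessing the next node, so the Lying Oracle Game needs its own treatment. Here a path is balanced exactly when $E[a_t\mid\F_{t-d-1}]=0$ for all $t>d$.

\begin{theorem}[Fairness against the Oracle]\label{oracle}
Fairness of the Lying Oracle Game on a finite strongly connected graph is decidable for $d\le1$. For each $d\ge2^{27}$ it is undecidable, even for aperiodic graphs whose label sequences are defined by finitely many forbidden patterns.
\end{theorem}

\begin{proof}
The case $d=0$ was noted after Theorem \ref{dich}. For $d=1$, let $K_i$ be the set of values of $E[a_1]$ over balanced paths from $i$. It is a closed interval, possibly empty. Every $\mu\in K_i$ is the mean label of a distribution $(p_e)$ on the edges out of $i$ with the following property: for the edges with $p_e>0$ there are $\mu_e\in K_{\mathrm{head}(e)}$ such that $\sum p_e\mu_e=0$. Conversely, any family of closed intervals with this property, not all empty, generates a balanced path step by step. The existence of such a family is a first-order sentence about the ordered field of real numbers, and such sentences are decidable \cite{Ta}.

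Now let $d\ge2^{27}$, and put
\[
C=2^{11}>37^2,\qquad B=8+2QC,\qquad P=d-B,\qquad M=P-B-2 .
\]
Then $M>B+2$ and $2P\ge d$. The Oracle must spell out a walk in $\mathcal H$. A move $i\to j$ that follows a move $h\to i$ is spelled by a block with three parts.
\begin{enumerate}
\item A \emph{tag} $\pm\tau$, where $\tau$ is a codeword of length $8$ beginning with $+1$. The $36$ nodes in (c) have codewords of their own, and $37$ further codewords identify any other $j$ among the children of $i$.
\item $C$ \emph{groups} of $2Q$ symbols. Number the nodes reachable from $h$ in two steps. If $k$ is the $c$th of them, the $c$th group must have sum at least $2Q(\one\{j=k\}-\theta_k)$. This bound is an even integer in $[-2Q,2Q]$. Unused groups are unrestricted.
\item A \emph{marker} $\pm(+1,-1,\dots,-1,+1)$. Its inner run has length $M+1$ if $i=R$, and $M$ otherwise.
\end{enumerate}
A node of the Oracle's graph consists of $h$, $i$ and a proper prefix of a legal block. This graph is strongly connected. Blocks have length $P$ or $P+1$, and (b) gives closed walks of the coprime lengths $2P+1$ and $3P+1$.

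Every run other than the inner run of a marker has length at most $B+2<M$. So a long enough word shows its block boundaries, and by (c) its tags then identify the current edge of $\mathcal H$. Thus, for a computable $L$, the last $L$ labels determine the current node. The label sequences are therefore defined by forbidding the words of length $L+1$ that label no path.

Let block $s$ spell $X_{s-1}\to X_s$ and begin in round $T_s+1$. The nodes up to $X_{s-2}$ determine $T_s$. If round $t$ lies in a group of block $s$, then $T_s+9\le t\le T_s+B$, and so
\begin{equation}\label{see}
T_{s-2}+8\le t-d-1\le T_{s-1}.
\end{equation}
In that round the Guesser has seen the tag of block $s-2$, and nothing of block $s-1$.

Suppose the Oracle has a balanced path. After the first few blocks, \eqref{see} shows that every group symbol of block $s$ has mean zero given $X_{\le s-2}$. Summing over the group for $k$ gives $\Pr(X_s=k\mid X_{\le s-2})\le\theta_k$. So $\mathcal H$ has an evasive path.

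Conversely, suppose $\mathcal H$ has an evasive path. By Theorem \ref{core} we may take $X_0=z_R$ and $X_1=R$, and spell it from $s=2$ on. Choose the signs of the tags and markers, and the symbols of unused groups, by independent fair tosses. Tags and markers have length at most $d$, so all these symbols have conditional mean zero. For the group of $k$, the required lower bound has conditional mean
\[
\mu=2Q\bigl(\Pr(X_s=k\mid X_{\le s-2})-\theta_k\bigr)\le0 .
\]
Using fresh randomness, fill this group with $+1$'s with probability $-\mu/(2Q-\mu)$. Otherwise choose it uniformly among the words that meet the bound exactly. Given the blocks up to $s-2$, its sum has mean zero, and by symmetry so does each symbol. By \eqref{see} the path is balanced. Theorems \ref{dich} and \ref{core} finish the proof.
\end{proof}

Particular games can still be solved. Let $\mathcal G_{n,1}$ be the game with at most one lie in any $n$ consecutive tosses, and let $\lambda_n$ be the largest root of $\lambda^n=\lambda^{n-1}+1$. Without a lag, the fortune grows by the factor $2/\lambda_n$ per round \cite[Example 1]{P}. The constant in the next theorem, and the recursion in its proof, are those of Shearer's form of the local lemma \cite{Sh} for $d$-dependent events on the line; see \cite{MT}. The upper bound is Kelly's argument \cite{Ke}.

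\begin{theorem}[One lie in $n$]
Let $1\le d<n$, $\lambda=\lambda_{n-d}$ and $q=1-1/\lambda$. In $\mathcal G_{n,1}$ with lag $d$, the Guesser can ensure $\liminf F_t^{1/t}\ge2/\lambda$ on every play. If
\begin{equation}\label{shearer}
q\le\frac{d^d}{(d+1)^{d+1}},
\end{equation}
the Oracle can ensure $\limsup F_t^{1/t}\le2/\lambda$ almost surely. If \eqref{shearer} fails, the Guesser can ensure a strictly larger growth factor on every play.
\end{theorem}

\begin{proof}
A bet amounts to a number $y\in[0,1]$, the fortune being multiplied by $2y$ on a lie and by $2(1-y)$ on a truth. Imagine a known lie in round $1-n$. In round $t$, let $s$ be the round of the latest lie she has seen, and put $j=t-s-n$. She takes $y=0$ if $j<0$, when a lie is impossible, and $y=q$ otherwise.

Suppose the next lie comes in round $s+n+J$. Then $s$ is the latest lie seen during a \emph{cycle} of $n+J$ rounds, with $d+1-n\le j\le J+d$. Since $d<n$, the only lie in the cycle is at $j=J$. As $q=\lambda^{-(n-d)}$, the cycle multiplies her fortune by
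\[
2^{n+J}q(1-q)^{J+d}=(2/\lambda)^{n+J}.
\]
Any finite play can be extended to the end of a cycle within $n+d$ rounds, each of which at most doubles her fortune. So incomplete first and last cycles cost only a bounded factor, and the first claim follows.

Define $S_j=1$ for $j\le0$, and $S_{j+1}=S_j-qS_{j-d}$ for $j\ge0$. The right side of \eqref{shearer} is the maximum of $u^d(1-u)$ on $[0,1]$.

If \eqref{shearer} holds, pick $u\in(0,1)$ with $u^d(1-u)=q$. By induction $S_{j+1}\ge S_j(1-qu^{-d})=uS_j>0$. Also $S_{j+1}\le(1-q)S_j$ for $j\ge0$. The Oracle can therefore draw the successive values of $J$ independently, with $\Pr(J\ge j)=S_j$. When $j\ge0$, the probability of a lie given $\F_{t-d-1}$ is then $\Pr(J=j)/\Pr(J\ge j-d)=q$. So the strategy above always takes $y$ equal to this conditional probability.

Let $g_t$ be its factor in round $t$, and $g'_t$ the factor of any other strategy. Then $Z_t=g'_t/g_t-1$ is bounded, $E[Z_t\mid\F_{t-d-1}]\le0$, and $\log(g'_t/g_t)\le Z_t$. The supermartingale argument of Theorem \ref{dich} shows that no strategy grows faster. The strategy above has $F_t\le\text{const}\cdot(2/\lambda)^t$, which gives the second claim.

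Suppose \eqref{shearer} fails. If every $S_j$ were positive, the identity $S_{j+1}/S_j=1-qS_{j-d}/S_j$ would show that $u=\limsup S_{j+1}/S_j$ satisfies $q\le u^d(1-u)$, which is false. If the first nonpositive term is zero, the next is negative. Hence $S_{L+1}<0$ for some $L$. Consequently no distribution of $J$ satisfies $\Pr(J=j)=q\Pr(J\ge j-d)$ for all $0\le j\le L$. In other words, the origin is outside the convex hull of the finitely many vectors
\[
\bigl(\one\{J=j\}-q\one\{J\ge j-d\}\bigr)_{0\le j\le L},\qquad J\ge0 .
\]
Separation gives numbers $\beta_j$, zero for $j>L$, with $\beta_J-q\sum_{j=0}^{J+d}\beta_j\ge1$ for all $J\ge0$.

Put $\alpha_j=\beta_j-1/2$, and let her bet $y=q+\varepsilon\alpha_j$ when $j\ge0$. The logarithm of the factor for a cycle increases by
\[
\frac{\varepsilon}{q(1-q)}\Bigl(\alpha_J-q\sum_{j=0}^{J+d}\alpha_j\Bigr)+O\bigl(\varepsilon^2(J+d+1)\bigr),
\]
uniformly in $J$. The expression in large parentheses is at least $q(J+d+1)/2$. For small $\varepsilon$ the increase is therefore at least a fixed positive multiple of the cycle length $n+J$. This proves the last claim.
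\end{proof}

\begin{example}
For $d=1$, condition \eqref{shearer} says $\lambda_{n-1}\le4/3$, which holds exactly when $n\ge6$. In $\mathcal G_{6,1}$, one round of lag thus lowers the growth factor from $2/\lambda_6\approx1.556$ to exactly $2/\lambda_5\approx1.510$. At the other extreme, $d=n-1$ gives $\lambda=2$ and $q=1/2$, so \eqref{shearer} fails. The Guesser now hears of each lie only when the Oracle is free to lie again. She never has a sure bet, and yet she can make her fortune grow exponentially on every play. \hfill$\blacksquare$
\end{example}

\begin{thebibliography}{99}

\bibitem{P} M. Pendergrass, A path guessing game with wagering, arXiv:0907.2196 (2009).

\bibitem{SS} H. E. Scarf and L. S. Shapley, Games with partial information, in \textsl{Contributions to the Theory of Games III}, Princeton University Press, 1957.

\bibitem{I} R. Isaacs, The problem of aiming and evasion, \textsl{Naval Research Logistics Quarterly}, 2 (1955), 47--67.

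\bibitem{D} L. E. Dubins, A discrete evasion game, in \textsl{Contributions to the Theory of Games III}, Princeton University Press, 1957.

\bibitem{K} S. Karlin, An infinite move game with a lag, in \textsl{Contributions to the Theory of Games III}, Princeton University Press, 1957.

\bibitem{Fe} T. S. Ferguson, On discrete evasion games with a two-move information lag, \textsl{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 1967.

\bibitem{FKWZ} M. Fr\"anzle, P. Kr\"oger, S. Winter and M. Zimmermann, On the existence of reactive strategies resilient to delay, \textsl{Logical Methods in Computer Science} (2025), arXiv:2305.19985.

\bibitem{T} P. Turakainen, Generalized automata and stochastic languages, \textsl{Proceedings of the American Mathematical Society}, 21 (1969), 303--309.

\bibitem{BC} V. D. Blondel and V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, \textsl{Theory of Computing Systems}, 36 (2003), 231--245.

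\bibitem{Post} E. L. Post, A variant of a recursively unsolvable problem, \textsl{Bulletin of the American Mathematical Society}, 52 (1946), 264--268.

\bibitem{Ta} A. Tarski, \textsl{A Decision Method for Elementary Algebra and Geometry}, University of California Press, 1951.

\bibitem{Sh} J. B. Shearer, On a problem of Spencer, \textsl{Combinatorica}, 5 (1985), 241--245.

\bibitem{MT} P. Mathieu and C. Temmel, $K$-independent percolation on trees, \textsl{Stochastic Processes and their Applications}, 122 (2012), 1129--1153.

\bibitem{Ke} J. L. Kelly, Jr., A new interpretation of information rate, \textsl{Bell System Technical Journal}, 35 (1956), 917--926.

\end{thebibliography}
\end{document}
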